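# Definability of Parsers and Parse Transformers in Finitary Dependent Lambek Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Dependent Lambek Calculus, the type theory for verified parsing of Schaefer, Varner, Azevedo de Amorim and New, can do when all of its index sets are finite. The answer turns on its distributivity axiom. The types that have a sound and complete recognizer describe exactly the context-free languages without the axiom, and exactly the conjunctive languages with it. As a consequence, some context-free grammar has a finitary verified parser with the axiom and none without it.

Programs can compute much more than they can certify. When recursion is over inductive types of polynomially bounded size, the definable partial parse transformers between cycle-free context-free grammars are exactly the polynomial-time ones without the axiom, and exactly the polynomial-space ones with it. The main construction is a stack of arbitrary polynomial capacity that needs no exchange rule.

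## 1 Introduction

A verified parser computes an answer and produces evidence that the answer is right. Dependent Lambek Calculus (Lambek$^D$) [Schaefer et al. 2025] handles both tasks in one type system. Grammars are ordered linear types, and a term cannot drop, copy or permute characters, so any tree it returns is a tree for its input. Beside this linear layer sits an ordinary dependent type theory, whose values may index linear types.

Schaefer et al. need only finite index sets to parse regular expressions. For their context-free examples they index types by natural numbers. For lookahead they also use an axiom, the distributivity of $\&$ over $\oplus$. With infinite indices a parser can hand its whole job to the non-linear layer, so the strength of the full system says little about the linear one. We ask: *what can the linear layer parse and compute on its own, and does distributivity change the answer?*

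Earlier results do not settle this. Pentus's theorem [1993] concerns derivations for one string at a time, in a calculus without recursion. Hofmann's affine language LFPL has recursion and captures polynomial time [Hofmann 2002, 2003; Glover and Hoffmann 2026], but it has the exchange rule, which its completeness proofs use. In other settings, removing exchange is known to lose expressive power [Nguyễn and Pradic 2020].

In this work we keep every linear connective of Lambek$^D$ and require all index sets to be finite. Each entry of the following table is an exact characterization.

| | Without distributivity | With distributivity |
|---|---|---|
| Languages of types with a complete recognizer | context-free | conjunctive |
| Partial parse transformers, with bounded recursion | polynomial time | polynomial space |

Our contributions are:

- The two characterizations of languages (Theorem 3.4). The upper bounds hold at all finitary types, including function types and equalizers.
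- The two characterizations of parse transformers (Theorem 3.5). The first carries Hofmann's completeness theorem over to a calculus without exchange.
- A necessary condition for having a finitary verified parser, and an unconditional proof that distributivity is needed for some context-free grammar (Corollary 5.3 and Theorem 5.4).

Section 2 introduces the programming techniques through examples. Section 3 defines the fragment and states the results. Section 4 constructs the programs, and Section 5 proves the matching upper bounds. Section 6 discusses related and future work.

## 2 Finitary Programs by Example

We write $f:A\to B$ for a closed, reusable term of type $A\multimap B$. A function of type $A\multimap B$ takes its argument from the right, and one of type $B ⟜ A$ takes it from the left. The type $\top$ has exactly one parse of each string.

*Counting with Parse Trees.* Schaefer et al. parse balanced parentheses using an automaton with a natural-number counter. Linear data can replace the counter. Fold over the input from the right, with carrier

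$$\big(\mathsf{Dyck}\otimes(\texttt{')'}\otimes\mathsf{Dyck})^*\big)\ \oplus\ \big(\top\otimes\texttt{'('}\otimes\mathsf{Dyck}\big).$$

A closing parenthesis extends the list. An opening parenthesis is matched with the head of the list, or moves us permanently to the right summand if the list is empty. The input is balanced exactly when we finish in the left summand with an empty list.

*Scripts.* A function $p:A\multimap A$ can lie over the empty string, where it owns no characters. For any closed $g:A\to A$ we can replace $p$ by $\lambda a.\,g\,(p\,a)$. Thus $p$ can record any number of instructions and replay them once. We call such a function a *script*. The difficulty in using scripts as memory is that no rule carries one past a character. It must be created where it will later be needed.

*Testing without Consuming.* A test $t:A\to\top\oplus\top$ destroys its argument. Distributivity lets us keep the argument:

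$$A\xrightarrow{\langle \mathrm{id},t\rangle}A\,\&\,(\top\oplus\top)\xrightarrow{\mathsf{dist}}(A\,\&\,\top)\oplus(A\,\&\,\top)\to A\oplus A.$$

Two recognizers can then examine the same string, which leads to conjunctive languages. If $A$ contains a function, that function can be called twice, which leads to polynomial space.

## 3 Syntax and Typing for the Finitary Fragment

### 3.1 Types and Programs

Fix a finite nonempty alphabet $\Sigma$. The *finitary types* are

$$A,B::=\texttt{'c'}\mid I\mid A\otimes B\mid A\multimap B\mid B ⟜ A\mid \textstyle\bigoplus_{x\in X}A_x\mid \&_{x\in X}A_x\mid\{a\mid f\,a=g\,a\}\mid\mu F\,x,$$

where $c\in\Sigma$, every index set is finite, and $f,g$ are parallel programs. Here $F=(F_x)_{x\in X}$ is a finite family of expressions built from recursion variables and constant types by $\otimes$, $\bigoplus$ and $\&$. The empty sum is $0$ and the empty conjunction is $\top$. We put $\mathsf{Char}=\bigoplus_c\texttt{'c'}$, $A^*=\mu Y.\,I\oplus(A\otimes Y)$ and $\mathsf{String}=\mathsf{Char}^*$.

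We use the semantics of Schaefer et al. [2025, §5]. A type $A$ has a set $A(w)$ of *parses* over each string $w$.

- The types $\texttt{'c'}$ and $I$ have one parse each, over $c$ and $\varepsilon$ respectively.
- A parse of $A\otimes B$ is a factorization of $w$ together with parses of the two factors.
- Sums, conjunctions and equalizers are computed pointwise, and $\mu F$ is the initial algebra.
- $(A\multimap B)(w)=\prod_u\big(A(u)\to B(wu)\big)$, and $B ⟜ A$ is the same with $uw$ in place of $wu$.

The *language* of $A$ is $L(A)=\{w\mid A(w)\neq\emptyset\}$. A *parse transformer* is a family of functions $A(w)\to B(w)$.

**Definition 3.1.** *Programs* $f:A\to B$ are generated by:

1. identities, composition, $f\otimes g$, and the associativity and unit isomorphisms;
2. currying and evaluation $\mathsf{ev}$, for both function types;
3. injections $\sigma_x$, case analyses $[f_x]$, projections $\pi_x$ and tuples $\langle f_x\rangle$;
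4. the inclusion of an equalizer, the corestriction of a program that provably satisfies its equation, and the map of the $\sigma$-disjointness axiom, whose domain has no parses;
5. $\mathsf{roll}:F_x(\mu F)\to\mu F\,x$, and $\mathsf{fold}_xf:\mu F\,x\to A_x$ for programs $f_x:F_x(A)\to A_x$;
6. $\mathsf{read}:\top\to\mathsf{String}$;
7. $\mathsf{dist}:\&_{x}\bigoplus_{y\in Y_x}A_{x,y}\to\bigoplus_{g\in\prod_xY_x}\&_xA_{x,g(x)}$.

A program is *dist-free* if it does not use item 7.

Item 7 is the finite case of Axiom 3.1 of Schaefer et al. Every program denotes a parse transformer. We also write programs as ordered $\lambda$-terms whose non-linear variables range over finite sets. Appendix B of their paper expands each linear typing rule into the combinators above.

### 3.2 Bounded Inductive Types

The type $\mu Y.\,I\oplus Y$ is a copy of the natural numbers over $\varepsilon$, and folds define exponentiation on it. For the complexity results we exclude recursion over such types.

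**Definition 3.2.** The *size* of a parse of $\mu F\,x$ is computed along the expressions in $F$. Each $\mathsf{roll}$ adds one, and constant types have size zero. Sizes add at $\otimes$, pass through $\bigoplus$, and take their maximum at $\&$, with $\max\emptyset=0$. The family $\mu F$ is *bounded* if the sizes of its parses over $w$ are bounded by a polynomial in $|w|$. A program is *bounded* if all its folds are over bounded families.

If $\varepsilon\notin L(A)$, then $A^*$ and its mirror image $\mathsf{Snoc}\,A=\mu Y.\,I\oplus(Y\otimes A)$ are bounded.

A *context-free type* is the inductive type of parse trees of a cycle-free context-free grammar, meaning one in which no nonterminal derives itself. In such a tree, nodes on one path that have the same yield have distinct labels. Hence subtrees with empty yield have bounded size, and a tree over $w$ has $O(|w|+1)$ nodes. So context-free types are bounded. Their tensors and sums, and the stars of those without empty parses, are isomorphic to context-free types by evident folds. We treat these as context-free too.

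### 3.3 Definability

A program $\mathsf{String}\to A\oplus\top$ is sound by its type, but it may fail on strings of $L(A)$.

**Definition 3.3.** A *complete recognizer* for $A$ is a program $\mathsf{String}\to A\oplus\top$ that answers in the left summand on every $w\in L(A)$.

A *conjunctive grammar* [Okhotin 2001] has productions $X::=\alpha_1\,\&\cdots\&\,\alpha_k$. Such a production says that $X$ generates every string generated by all the $\alpha_i$, and the generated languages are the least ones closed under the productions. Context-free grammars are the case $k=1$.

**Theorem 3.4 (Languages).** *Let $L\subseteq\Sigma^*$.*

1. *$L$ is the language of a finitary type with a dist-free complete recognizer if and only if $L$ is context-free.*
2. *$L$ is the language of a finitary type with a complete recognizer if and only if $L$ is conjunctive.*

*Both statements remain true if the recognizer is required to be bounded.*

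The types alone describe far more languages. For example, $L(\top\multimap B)$ is undecidable when $B$ is a context-free grammar for the strings that are not accepting histories of a universal machine.

**Theorem 3.5 (Transformers).** *Let $A,B$ be context-free types, and let $\varphi$ be a parse transformer from $A$ to $B\oplus\top$.*

1. *A bounded dist-free program denotes $\varphi$ if and only if $\varphi$ is computable in polynomial time.*
2. *A bounded program denotes $\varphi$ if and only if $\varphi$ is computable in polynomial space.*

The summand $\top$ cannot be dropped when $|\Sigma|\ge2$. A polynomial-time transformer from $A$ to $B$ exists whenever $L(A)\subseteq L(B)$. These inclusions are not recursively enumerable, whereas programs are.

**Corollary 3.6.** *Distributivity can be eliminated from all bounded programs of these types, preserving boundedness and denotation, if and only if $\mathrm P=\mathrm{PSPACE}$.*

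*Proof.* Outputs have linear size, so $\mathrm P=\mathrm{PSPACE}$ makes the two classes of transformers equal. Conversely, any PSPACE property of bit strings gives a polynomial-space transformer from $(\mathsf{Char}\oplus\mathsf{Char})^*$ to $\mathsf{String}\oplus\top$, whose choice of summand decides the property. ∎

## 4 Programming in the Finitary Fragment

This section proves the "if" directions of both theorems. All programs in it are bounded, and they are dist-free unless we say otherwise. We use the following conventions.

- $S$ abbreviates $\mathsf{String}$, and $\mathsf{forget}:A\to\top\to S$ returns the underlying string.
- For a finite set $Q$, put $Q\cdot A=\bigoplus_{q\in Q}A$. By currying, $\otimes$ distributes over $\bigoplus$. A tag can therefore be inspected or moved anywhere in a tensor product.
- $\mathsf{End}\,A$ abbreviates $A\multimap A$. Its parses over $\varepsilon$ are the *scripts*, that is, the parse transformers from $A$ to $A$. The identity script can be inserted anywhere, and a script can be composed with a closed program on either side.
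- Pattern matching is available, since the inverse of $\mathsf{roll}$ is a fold.
- We omit branches that cannot occur. In each case the result type has a program from $S$, so the branch can be filled using $\mathsf{forget}$.

### 4.1 Strings and Loops

**Lemma 4.1.** *There is a program $S\to\mathsf{Snoc}\,\mathsf{Char}$. There is also a program $\mathsf{half}:S\to S\otimes S$ that cuts a string of length $m$ into pieces of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.*

*Proof.* To prepend a character to a snoc list, fold over the list with carrier $\mathsf{Snoc}\,\mathsf{Char} ⟜ \mathsf{Char}$ and clauses

$$\mathsf{nil}\mapsto\lambda c.\,\mathsf{snoc}(\mathsf{nil},c),\qquad(h,d)\mapsto\lambda c.\,\mathsf{snoc}(h\,c,d).$$

Folding this operation over $S$ gives the first program, so strings can be inspected at either end.

For $\mathsf{half}$, fold with carrier $\mathsf{Bool}\cdot(S\otimes S)$, where the tag records the parity of the length. Prepend each new character to the first piece. If the previous length was even, also move the last character of the first piece to the second. ∎

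**Lemma 4.2 (Loops).** *Let $g:A\to A$ be a program and $q$ a polynomial. There are a function $N\geq q$ and a program $S\otimes A\to S\otimes A$ sending $(u,a)$ to $(u,g^{N(|u|)}a)$. The same holds for $A\otimes S$.*

*Proof.* Fold over $u$ with carrier $A\multimap(S\otimes A)$ and clauses

$$\mathsf{nil}\mapsto\lambda a.\,(\mathsf{nil},g\,a),\qquad(c,h)\mapsto\lambda a.\ \mathsf{let}\ (u,a')=h\,a\ \mathsf{in}\ (\mathsf{cons}\,c\,u,\ g\,a').$$

This achieves $N(m)=m+1$.

Suppose $N$ is achievable for all $A$ and $g$. Halve $u$, nest the loop on the second half inside the loop on the first, and rejoin the halves. This achieves $N(\lfloor m/2\rfloor)\,N(\lceil m/2\rceil)$. Since $(\lfloor m/2\rfloor+1)(\lceil m/2\rceil+1)\ge(m+1)^2/4$, we obtain $N(m)\ge e(m+1)^d$ for arbitrarily large $d$, with $e>0$ depending on $d$. Replacing $g$ by a fixed power of itself supplies any constant factor.

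For $A\otimes S$, mirror the construction using $\mathsf{Snoc}\,\mathsf{Char}$. ∎

We call $u$ the *clock* of the loop.

### 4.2 Stacks of Polynomial Capacity

Fix a finite stack alphabet $\Gamma$.

**Definition 4.3.** A *stack of capacity* $\kappa:\mathbb N\to\mathbb N_{\ge1}$ consists of a type $T$, programs

$$\mathsf{new}:S\to T,\qquad\mathsf{push}_\gamma:T\to\{\mathsf{ok},\mathsf{full}\}\cdot T,\qquad\mathsf{pop}:T\to(\Gamma\cup\{\mathsf{none}\})\cdot T,$$

and a relation "$t$ *holds* $\alpha$" between parses $t\in T(w)$ and words $\alpha\in\Gamma^*$ of length at most $\kappa(|w|)$. We require that $\mathsf{new}\,w$ holds $\varepsilon$, and that whenever $t$ holds $\alpha$:

- $\mathsf{push}_\gamma\,t$ answers $\mathsf{ok}$ and holds $\alpha\gamma$ if $|\alpha|<\kappa(|w|)$. Otherwise it answers $\mathsf{full}$ and holds $\alpha$.
- $\mathsf{pop}\,t$ answers $\gamma$ and holds $\alpha'$ if $\alpha=\alpha'\gamma$. If $\alpha=\varepsilon$, it answers $\mathsf{none}$ and holds $\varepsilon$.

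To enlarge a stack, we run it on a suffix of the string. When it fills up, we save its contents in a script at the left end of that suffix, retreat by one character, and start again. A script is needed only when we have returned to the place where it was made, so it never has to move.

**Construction 4.4.** *For every polynomial $q$ there is a stack of capacity at least $q$.*

*Proof.* For any constant $K\ge1$, the type $\Gamma^{\le K}\cdot S$ is a stack of capacity $K$. From a stack $T$ of polynomially bounded capacity $\kappa$, we will build one of capacity

$$\kappa'(n)=\sum_{m=0}^n\kappa(\lfloor m/2\rfloor).$$

After $d$ such steps the capacity lies between $e_dK(n+1)^d$ and $K(n+1)^d$, where $e_d>0$ does not depend on $K$. Choosing $d$ and then $K$ proves the statement.

Put

$$T'=\mathsf{Snoc}(\mathsf{End}\,T\otimes\mathsf{Char})\otimes T\otimes S,\qquad\mathsf{start}=(\mathsf{new}\otimes\mathrm{id})\circ\mathsf{half}:S\to T\otimes S.$$

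Let $w=c_1\cdots c_jv$ have length $n$, and let $(v_1,v_2)=\mathsf{half}\,v$. We say that the parse

$$\big((p_1,c_1)\cdots(p_j,c_j),\ t,\ v_2\big)$$

holds $\alpha_1\cdots\alpha_j\beta$ if the following conditions are met.

- The parse $t$ lies over $v_1$ and holds $\beta$.
- The word $\alpha_i$ has length $\kappa(\lfloor(n-i+1)/2\rfloor)$.
- The script $p_i$ pushes the symbols of $\alpha_i$ in order, ignoring the answers.

Since $\kappa\ge1$, the word held has length $\kappa'(n)$ exactly when $v=\varepsilon$ and $t$ is full, and is shorter otherwise.

*New.* Return $(\mathsf{nil},\mathsf{start}\,w)$.

*Push.* Try to push $\gamma$ onto $t$, and stop if this succeeds. If it fails and $v_2=\varepsilon$, then $v=\varepsilon$, so answer $\mathsf{full}$.

Otherwise insert the identity script immediately to the left of $t$. With $v_2$ as clock, iterate the following step on $\mathsf{End}\,T\otimes T$: pop $t$, and if a symbol $\delta$ is returned, replace the script $p$ by $p\circ\mathsf{push}_\delta$. Since $|v_2|\ge|v_1|$, Lemma 4.2 provides enough iterations to empty $t$. The symbols come off in reverse order and are precomposed, so the final script $p$ pushes $\beta$. Its length is $\kappa(\lfloor(n-j)/2\rfloor)$, as required of $\alpha_{j+1}$.

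Now forget $(t,v_2)$ to obtain $v=cv'$. Append $(p,c)$ to the list, apply $\mathsf{start}$ to $v'$, and push $\gamma$ onto the fresh stack. This succeeds because $\kappa\geq1$.

*Pop.* Try to pop $t$, and stop if a symbol is returned. If none is returned and the list is empty, answer $\mathsf{none}$.

Otherwise remove $(p_j,c_j)$ from the list. Forget $(c_j,t,v_2)$ to obtain $c_jv$, and apply $\mathsf{start}$. The fresh stack lies immediately to the right of $p_j$, and its capacity is $\kappa(\lfloor(n-j+1)/2\rfloor)=|\alpha_j|$. Apply $p_j$ to it. The result holds the nonempty word $\alpha_j$, and we pop it.

Each operation returns a parse of the stated form holding the required word. The new list type is bounded, because each entry contains a character. ∎

### 4.3 Parse Transformers

**Construction 4.5.** *For context-free types $A,B$, every polynomial-time parse transformer $\varphi$ from $A$ to $B\oplus\top$ is denoted by a bounded dist-free program.*

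*Proof.* The input tree, the machine computing $\varphi$, and the output tree each need all the characters. We pass from one to the next through scripts.

*Writing the output.* Let $B_Y$ be the type of the grammar symbol $Y$ of $B$, and put $B_Y^+=B_Y\,\&\,(\mathsf{Char}\otimes\top)$. This type has no parse over $\varepsilon$, so the list in

$$D=\Big(\mathsf{Snoc}\big(\textstyle\bigoplus_YB_Y^+\big)\otimes S\Big)\oplus B$$

is bounded. We regard $D$ as the state of a shift–reduce parser, with initial state $\mathsf{inl}(\mathsf{nil},w)$. Its *instructions* are the following programs $D\to D$. Each returns the initial state if it does not apply.

- *Shift* moves the first unread character onto the list.
- *Reduce* is specified by a production $X::=Y_1\cdots Y_k$, a nonempty set $J$ of positions, and a parse of $Y_i$ over $\varepsilon$ for each $i\notin J$. It replaces final entries tagged $(Y_i)_{i\in J}$ by one entry of type $B_X^+$. The first component of this entry applies the production to the entries' first components and the specified empty parses. The second takes the leading character from the first of the entries and sends everything after it to $\top$.
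- *Accept* moves to the right summand when nothing is unread and the list consists of one parse of the start symbol.
- For each $b\in B(\varepsilon)$, one further instruction sends $\mathsf{inl}(\mathsf{nil},\mathsf{nil})$ to $\mathsf{inr}\,b$.

There are finitely many instructions, because there are finitely many empty parses. Any $b\in B(w)$ is built by a word of instructions computable from $b$ in polynomial time. For $w\neq\varepsilon$, visit the nodes of nonempty yield in postorder and then accept. The answer $\top$ is represented by the empty word. A final program $D\to B\oplus\top$ sends the left summand of $D$ to $\top$.

*Running the machine.* Encode a parse $a\in A(w)$ by listing its productions in postorder. Some deterministic machine with two stacks and a write-only output tape, started with this code on its first stack, writes the instructions for $\varphi(a)$ in time polynomial in $n=|w|$. Let $Q$ be its set of states, and put

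$$M=\big(Q\cdot(\mathsf{End}\,D\otimes T\otimes T)\big)\otimes S.$$

A program $\mathsf{init}:S\to M$ cuts $w$ into three blocks of length at least $\lfloor n/4\rfloor$ and makes the first two into empty stacks. It supplies the initial state and the identity script. By Construction 4.4 we may choose $T$ so that neither stack overflows.

One machine step is a program on the first factor of $M$. Writing an instruction $\iota$ replaces the script $p$ by $\iota\circ p$, and a halted machine does nothing. Lemma 4.2, with the last block as clock, gives a program $M\to M$ that runs the machine to completion.

*Reading the input.* Let $Z=\mathsf{End}\,M\otimes S$. Fold over $a$ with carrier $Z ⟜ Z$ at every nonterminal. At a node with production $r$, receive a state $(p,u)$ from the left and pass it through the children from left to right. A literal child is appended to $u$, and any other child is a function to apply. Then postcompose the script with the program $M\to M$ that pushes $r$ onto the first stack.

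Applying the result to $(\mathrm{id},\mathsf{nil})$ gives a program $A\to\mathsf{End}\,M\otimes S$ whose script loads the code of $a$.

The required program is now the composite

$$A\to\mathsf{End}\,M\otimes S\to M\to M\to\mathsf{End}\,D\otimes S\to D\to B\oplus\top.$$

The second and fifth arrows initialize the state and apply the script. The third runs the machine. The fourth discards the control state and forgets everything to the right of the output script. ∎

**Construction 4.6.** *For context-free types $A,B$, every polynomial-space parse transformer from $A$ to $B\oplus\top$ is denoted by a bounded program using $\mathsf{dist}$.*

*Proof.* The instruction word has polynomial length, and deciding what its $i$th symbol is belongs to PSPACE. So a polynomial-time machine with a PSPACE oracle can write it. It suffices to add oracle queries to Construction 4.5.

Every PSPACE language is decided by an alternating machine in polynomial time [Chandra et al. 1981]. We may assume that this machine has two stacks, receives its input on the first, and has two successors at every non-halting configuration. Represent its configurations by $E=Q'\cdot(T\otimes T)$, with successor programs $s_0,s_1:E\to E$. Put $V=E\multimap(\mathsf{Bool}\cdot\top)$.

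Define a program $V\otimes E\to\mathsf{Bool}\cdot\top$ as follows. In a halting state, return the verdict. Otherwise apply

$$\big\langle\mathsf{ev}\circ(\mathrm{id}\otimes s_0),\ \mathsf{ev}\circ(\mathrm{id}\otimes s_1)\big\rangle$$

followed by $\mathsf{dist}$. This exposes both Booleans. Return their conjunction or disjunction, according to the state. Currying gives $\Psi:V\to V$. By induction on $k$, for any $v_0$ the function $\Psi^k(v_0)$ is correct on every configuration whose computation tree has height less than $k$ and fits in the stacks.

Let $O=S\otimes T\otimes T$, with a query on the first stack and the second stack empty. Insert a constant function $v_0$ to the right of the factor $S$. Iterate $\Psi$ with that factor as clock, and apply the result to the initial configuration formed by the two stacks. This defines a test $O\to\mathsf{Bool}\cdot\top$. As in Section 2, $\mathsf{dist}$ turns it into a program $O\to\mathsf{Bool}\cdot O$ that leaves its argument unchanged.

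Add a factor $O$ after the two work stacks in $M$. There are now six blocks, each of which can be given length at least $\lfloor n/8\rfloor$. Queries have polynomial length, so all capacities and loop counts can again be chosen large enough. ∎

### 4.4 Complete Recognizers

**Construction 4.7.** *Every context-free language is the language of a type with a bounded dist-free complete recognizer. Every conjunctive language is the language of a type with a bounded complete recognizer.*

*Proof.* For the first claim, take a grammar in Chomsky normal form and apply Construction 4.5 to the Cocke–Younger–Kasami algorithm.

For the second, assume $\varepsilon\notin L$. The general case only adds a summand $I$. Okhotin [2001] shows that conjunctive languages are decidable in polynomial time, and that $L$ has a grammar whose productions have the forms

$$X::=c\qquad\text{and}\qquad X::=Y_1Z_1\,\&\cdots\&\,Y_kZ_k\quad(k\ge1).$$

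Let $(A_X)$ be the inductive family with one constructor per production, taking an argument of type $\texttt{'c'}$ or $\&_i(A_{Y_i}\otimes A_{Z_i})$. Then $L(A_X)$ is the language generated by $X$.

Let $(P_X)$ be the same family with an extra constructor $\mathsf{hole}:S^+\to P_X$, where $S^+=\mathsf{Char}\otimes S$. Its parses over $w$ have size at most $2|w|-1$, so it is bounded.

For nonterminals $Y,Z$, Construction 4.5 gives a program

$$\mathsf{cut}_{Y,Z}:S^+\to(S^+\otimes S^+)\oplus\top$$

that finds a factorization in $L(A_Y)\,L(A_Z)$ if there is one, and fails otherwise.

Define $\mathsf{grow}_X:S^+\to P_X$ as follows. On a single character $c$ with $X::=c$, use that production. Otherwise form the tuple of the identity and all the cuts, and apply $\mathsf{dist}$ to learn which cuts succeeded. If all the cuts of some production for $X$ succeeded, build that node, with the pieces as holes. Otherwise return a hole.

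Let $\mathsf{expand}:P_X\to P_X$ be the fold that applies $\mathsf{grow}$ at each hole. Call a hole of sort $Y$ *valid* if its string belongs to $L(A_Y)$. Expansion replaces each valid hole by a node whose holes, if any, are valid and strictly shorter. So for $w\in L(A_X)$, no holes remain after expanding $\mathsf{hole}\,w$ at least $|w|$ times.

Next define a fold $\mathsf{finish}:P_X\to A_X\oplus\top$ that fails at holes. At a conjunctive node it maps each conjunct to $(A_{Y_i}\otimes A_{Z_i})\oplus\top$, applies $\mathsf{dist}$, and rebuilds the node if all conjuncts succeeded. It succeeds on every parse without holes.

Let $X$ be the start symbol. The recognizer rejects $\varepsilon$. On any other $w$, it inserts the identity script of type $\mathsf{End}\,P_X$ on the left and uses $w$ as a clock to build the script $\mathsf{expand}^N$, with $N\ge|w|$. It applies this script to $\mathsf{hole}\,w$ and then applies $\mathsf{finish}$. ∎

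## 5 Semantics and Upper Bounds

### 5.1 Certified Parses

A program mentions finitely many types. We show that everything it builds is accounted for by a grammar with those types as nonterminals. Boundedness plays no role here.

Fix a program $p$. Let $\mathcal T$ contain the domain and codomain of each subprogram of $p$. Close it under immediate subformulas and under unfolding $\mu F\,x$ to $F_x(\mu F)$. The immediate subformula of an equalizer is its ambient type. The set $\mathcal T$ is finite, since unfolding contributes only instances $G(\mu F)$ of subexpressions $G$ of $F$ and the closures of smaller constant types.

Take $\mathcal T$ as a set of nonterminals, with the following productions.

- **(G1)** $\texttt{'c'}::=c$, $\ I::=\varepsilon$, and $(A\otimes B)::=A\,B$.
- **(G2)** $B::=A$ whenever $L(A)\subseteq L(B)$.
- **(G3)** $(\&_{x\in X}A_x)::=A_{x_1}\,\&\cdots\&\,A_{x_k}$ for $X=\{x_1,\dots,x_k\}$ nonempty. These are included only if $p$ uses $\mathsf{dist}$.

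Let $\mathrm{Gen}(A)$ be the language generated by $A$. It is conjunctive, and it is context-free if $p$ is dist-free. The languages $L(A)$ are closed under all the productions, so $\mathrm{Gen}(A)\subseteq L(A)$.

**Definition 5.1.** By induction on $A\in\mathcal T$, a parse $a\in A(w)$ is *certified* if $w\in\mathrm{Gen}(A)$ and the relevant clause below holds.

- For $\texttt{'c'}$ and $I$ there is no further condition.
- For $\otimes$, $\bigoplus$ and $\&$, all components of $a$ are certified.
- For either function type, $a$ sends certified arguments to certified results.
- For an equalizer, $a$ is certified in the ambient type.
- For $\mu F$, the certified parses form the least family $U$ that contains $\mathsf{roll}\,t$ whenever $t$ is certified *relative to $U$*. This means that $t$ satisfies the conditions above, with membership in $U$ required at recursion variables.

The last clause is monotone in $U$. The condition on $w$ is automatic there, by (G2).

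**Lemma 5.2.** *Every parse of $\mathsf{String}$ is certified, if $\mathsf{String}\in\mathcal T$. Every subprogram of $p$ sends certified parses to certified parses.*

*Proof.* We begin with two observations about types in $\mathcal T$.

(a) If there is a parse transformer from $A$ to $B$, then $\mathrm{Gen}(A)\subseteq\mathrm{Gen}(B)$ by (G2). So the output of a subprogram on a certified input satisfies the condition on $w$, and only the clause for its type needs checking.

(b) By (G1) and (G2), literals and the unit are certified, and so are pairs, injections and rolls of certified parses. This proves the first claim.

We prove the second claim by induction on the subprogram. Observation (b) handles the structural isomorphisms, $\sigma_x$, $\mathsf{roll}$ and $\mathsf{read}$. Projections, evaluations and equalizer inclusions preserve certification by definition. Composites, tensors, case analyses, tuples and corestrictions follow from the induction hypothesis and (a). The disjointness map has no inputs. Three cases remain.

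*Currying.* Let $f:C\otimes A\to B$, and let $z$ be a certified parse of $C$. For every certified $a$, the pair $(z,a)$ is certified by (b), so $f(z,a)$ is certified. Hence $(\mathsf{curry}\,f)\,z$ is certified. The other function type is symmetric.

*Folds.* Let $U$ consist of the certified parses of $\mu F$ whose images under $\mathsf{fold}\,f$ are certified. For a subexpression $G$ of $F$, the action of $G$ on the fold is a parse transformer from $G(\mu F)$ to $G(A)$, and both types belong to $\mathcal T$. By induction on $G$, using (a), this action sends parses certified relative to $U$ to certified parses. Each $f_x$ preserves certification by the induction hypothesis. So $U$ is closed under the rule for $\mathsf{roll}$, and it contains every certified parse.

*Distributivity.* A certified input over $w$ has components $\sigma_{g(x)}b_x$, with each $b_x$ certified. Thus $w\in\mathrm{Gen}(A_{x,g(x)})$ for every $x$, and (G3) shows that the tuple $(b_x)$ is certified. If the index set is empty, that tuple is the input itself. ∎

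*Proof of Theorem 3.4.* Let $p$ be a complete recognizer for $A$, and let $w\in L(A)$. Then $p\,w=\mathsf{inl}\,a$, and $a$ is certified by Lemma 5.2. Hence $w\in\mathrm{Gen}(A)$, and so $L(A)=\mathrm{Gen}(A)$. Construction 4.7 gives the converse, with bounded recognizers. ∎

### 5.2 Verified Parsers

A *parser* for $A$, in the sense of Schaefer et al. [2025, Definition 4.6], consists of a type $A_\neg$, a disjointness proof $A\,\&\,A_\neg\to0$, and a function $p:\mathsf{String}\to A\oplus A_\neg$. Call it *finitary* if both types are finitary and $p$ is a program. Call it *dist-free* if $p$ is dist-free. In both cases the disjointness proof may use all of Lambek$^D$.

**Corollary 5.3.** *If $A$ has a finitary parser, then $L(A)$ and its complement are conjunctive. If the parser is dist-free, both are context-free.*

*Proof.* The languages $L(A)$ and $L(A_\neg)$ are disjoint and cover $\Sigma^*$. Sending either summand to $\top$ therefore turns $p$ into a complete recognizer for the other. Apply Theorem 3.4. ∎

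**Theorem 5.4.** *Over $\{a,b,c\}$, there is a context-free type that has a finitary parser but no dist-free finitary parser.*

*Proof.* Omitting the quotes on literals, put

$$E=\mu Y.\,I\oplus(a\otimes Y\otimes b),\qquad N=(a^+\otimes E)\oplus(E\otimes b^+).$$

Define $E'$ and $N'$ in the same way for the letters $b,c$. The type

$$A=(N\otimes c^*)\oplus(a^*\otimes N')$$

has language $\{a^ib^jc^k\mid i\ne j\text{ or }j\ne k\}$. Its complement meets $a^*b^*c^*$ in $\{a^nb^nc^n\mid n\ge0\}$, so it is not context-free. By Corollary 5.3, $A$ has no dist-free finitary parser.

To build a parser with $\mathsf{dist}$, start from a finite automaton for $R=a^*\otimes b^*\otimes c^*$. It gives a finitary parser $S\to R\oplus R_\neg$, where $R_\neg$ is the type of rejecting traces [Schaefer et al. 2025, §4.1].

There is a program $a^*\otimes b^*\to E\oplus N$. To obtain it, fold over $a^*$ with carrier $b^*\multimap((a^+\otimes E)\oplus(E\otimes b^*))$, pairing each $a$ with the next unused $b$ if there is one. Then inspect the unused $b$s. This program and its analogue for $b,c$ give

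$$R\to\big((E\otimes c^*)\oplus(N\otimes c^*)\big)\ \&\ \big((a^*\otimes E')\oplus(a^*\otimes N')\big).$$

After $\mathsf{dist}$, three of the four cases project to $A$. The fourth is $H=(E\otimes c^*)\,\&\,(a^*\otimes E')$. We take $A_\neg=R_\neg\oplus H$.

It remains to prove disjointness in Lambek$^D$. By distributivity we may treat the two summands separately. Since $A$ maps to $R$, it is disjoint from $R_\neg$.

For $H$, write $\lceil w\rceil$ for the tensor of the letters of $w$. Folds map $A$, $E\otimes c^*$ and $a^*\otimes E'$ to sums of the types $\lceil a^ib^jc^k\rceil$. These sums range over the triples with "$i\neq j$ or $j\ne k$", with $i=j$, and with $j=k$, respectively. No triple occurs in all three. So after distributing $A\,\&\,H$ and comparing indices, every case provides $\lceil u\rceil\,\&\,\lceil v\rceil$ for some $u\ne v$. The sum $\bigoplus_w\lceil w\rceil\cong\mathsf{String}$ is unambiguous, and distinct summands of an unambiguous sum are disjoint [Schaefer et al. 2025, Lemma 4.7]. Hence $A\,\&\,H$ maps to $0$. ∎

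By Construction 4.5, this same type has a dist-free complete recognizer. Distributivity is needed only to produce the evidence for rejection.

### 5.3 Cost of Evaluation

Fix a bounded program $p$, and an input over a string of length $n$. We evaluate $p$ on *values*

$$v::=c\mid()\mid(v,v')\mid\sigma_xv\mid\mathsf{roll}\,v\mid h[v].$$

In a *suspension* $h[v]$, the code $h$ is a currying or a tuple. A value denotes a parse over the string of its literals, with $h[v]$ denoting the result of applying $h$ to $v$. The main rules are

$$\begin{aligned}
\mathrm{run}(g\circ f,\ v)&=\mathrm{run}(g,\mathrm{run}(f,v))\\
\mathrm{run}(f\otimes g,\ (v,v'))&=(\mathrm{run}(f,v),\mathrm{run}(g,v'))\\
\mathrm{run}([f_x],\ \sigma_yv)&=\mathrm{run}(f_y,v)\\
\mathrm{run}(h,\ v)&=h[v]\quad\text{if $h$ is a currying or a tuple}\\
\mathrm{run}(\mathsf{ev},\ ((\mathsf{curry}\,f)[v],v'))&=\mathrm{run}(f,(v,v'))\quad\text{and its mirror image}\\
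\mathrm{run}(\pi_y,\ \langle f_x\rangle[v])&=\mathrm{run}(f_y,v)\\
\mathrm{run}(\mathsf{fold}_xf,\ \mathsf{roll}\,v)&=\mathrm{run}(f_x\circ m_x,\ v).
\end{aligned}$$

Here $m_x$ is the action of $F_x$ on the fold. It is built from $\mathrm{id}$, $\otimes$, $[\sigma_y\circ-]$ and $\langle-\circ\pi_y\rangle$, with one copy of the fold for each occurrence of a recursion variable in $F_x$.

Identities, structural isomorphisms and constructors act directly, and $\mathsf{read}$ returns the list of the literals in its argument. Equalizers are erased: an inclusion runs as the identity, and the corestriction of $f$ runs as $f$. The disjointness map is never called.

To run $\mathsf{dist}$ on $v$, compute $\mathrm{run}(\pi_x,v)$ for each $x$ and keep only the tag $g(x)$ of the result. We call these subcomputations *probes*. Then return

$$\sigma_g\big(\langle\mathsf{untag}\circ\pi_x\rangle[v]\big),$$

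where the auxiliary code $\mathsf{untag}$ removes an injection. This suspension denotes the tuple of untagged components, and it recomputes a component when asked for it.

By induction on evaluation, every completed call returns a value with the correct type and denotation. Every value that occurs lies over a factor of the input string.

*Fuel.* For the analysis only, annotate each fold with a bound $k$ on the size of its argument. The folds in $p$ receive $q(n)$, where $q$ is a monotone polynomial bounding all the families folded in $p$.

When the fold rule is applied, each copy of the fold in $m_x$ corresponds to at most one subparse of the parse denoted by $v$. Annotate it with the size of that subparse, or with $0$ if there is none. The copy can only be applied to a value denoting that subparse, so all annotations are valid.

*Weights.* Give $\mathsf{dist}$ weight $4$, and give every other primitive, including $\mathsf{untag}$, weight $1$. Put

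$$\begin{gathered}
\|g\circ f\|=\|f\otimes g\|=1+\|f\|+\|g\|,\qquad\|\mathsf{curry}\,f\|=1+\|f\|,\\
\|[f_x]\|=\|\langle f_x\rangle\|=1+\max_x\|f_x\|,\qquad\|\mathsf{fold}^k_xf\|=1+kW_f.
\end{gathered}$$

Here $W_f=1+b+\max_x\|f_x\|$, where $b$ is the largest weight of an $m_x$ in which every copy of the fold has fuel $0$. The constant $b$ depends only on $F$. By induction on $p$, the weight $\|p\|$ is bounded by a polynomial in $n$.

Weights add at $\otimes$ and take maxima at $\bigoplus$ and $\&$. In the fold rule, induction on $F_x$ therefore gives $\|m_x\|\le b+W_f\cdot\mathrm{size}(v)$, where $\mathrm{size}(v)$ is the size of the parse denoted by $v$. Since $\mathrm{size}(v)\le k-1$, we obtain

$$\|f_x\circ m_x\|\ \le\ kW_f\ =\ \|\mathsf{fold}^k_xf\|-1.\tag{1}$$

Let $\|v\|$ be the sum of $\|h\|-1$ over all suspensions $h[\cdot]$ in $v$. The *potential* of a call $\mathrm{run}(f,v)$ is $\|f\|+\|v\|$. Its *cost* is the number of calls in its evaluation, including itself and excluding its probes and everything inside them.

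**Lemma 5.5.** *A call of potential $\Phi$ terminates, and its cost $s$ and result $v'$ satisfy $s+\|v'\|\le\Phi$. Each of its direct subcalls, including probes, starts with potential at most $\Phi$ minus the cost incurred so far.*

*Proof.* We use induction on $\Phi$.

Primitives that act directly have cost $1$ and create no suspension. Forming $h[v]$ has cost $1$ and adds $\|h\|-1$ to the weight of the value.

For $g\circ f$, let the first subcall have cost $s_1$ and result $v_1$. Then $s_1+\|v_1\|\le\|f\|+\|v\|$. So the second subcall has potential $\|g\|+\|v_1\|\le\Phi-1-s_1$, and the induction hypothesis gives the claim. For $f\otimes g$, the potentials of the two subcalls sum to $\Phi-1$.

The rules for case analysis, evaluation, projection and fold each make one subcall, of potential at most $\Phi-1$. For evaluation and projection, the opened suspension pays for the code it contains. For folds, use (1).

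Finally, $\mathsf{dist}$ has potential $4+\|v\|$. Each probe has potential $1+\|v\|$, the cost is $1$, and the result has weight at most $3+\|v\|$. ∎

*Proof of Theorem 3.5.* A value of context-free type is just a parse tree, with no suspensions. So the initial call has potential $\Phi_0=\|p\|$, which is polynomially bounded in $n$. Apart from fuel annotations, which the evaluator does not need, only finitely many codes can occur.

At any moment, consider the calls made so far, leaving out completed probes and everything inside them. By Lemma 5.5 there are at most $\Phi_0$ of these. Each adds $O(n+1)$ nodes to a value, and values are copied only to start a probe. Hence all values have polynomial size, and the recursion depth is at most $\Phi_0$. Evaluation therefore takes polynomial space.

If $p$ is dist-free, there are no probes. There are then at most $\Phi_0$ calls in total, and evaluation takes polynomial time. Constructions 4.5 and 4.6 give the converses. ∎

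## 6 Related and Future Work

### 6.1 Related Work

*Lambek Grammars.* The calculus, its axioms and its semantics are due to Schaefer et al. [2025]. Pentus [1993] proved that Lambek grammars are context-free. From his proof we borrow the idea of using finitely many types as nonterminals and valid inclusions as productions. Definition 5.1 can also be read as a semantic form of defunctionalization [Reynolds 1972].

Kanazawa [1992] showed that additive conjunction takes Lambek grammars beyond the context-free languages. Kuznetsov and Okhotin [2024] embedded all conjunctive grammars in the Lambek calculus with additives, both with and without distributivity, and also obtained an NP-complete language. In those results each accepted string may have its own derivation. We require one program that finds a parse for every accepted string. Under that requirement the classes become exact, and distributivity separates them.

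*Non-Size-Increasing Computation.* Characters play the role of the resource tokens of LFPL [Hofmann 2003]. Using tokens as reusable clocks, and storing data in functions that own no tokens, are ideas of Hofmann [2002, 2003]. Scripts are also related to the functional lists of Hughes [1986].

Glover and Hoffmann [2026] corrected and simplified Hofmann's completeness proof by building stacks of increasing polynomial capacity, and Definition 4.3 is modeled on their interface. Their construction extracts the tokens from a list of suspended stacks, which moves tokens past functions. Construction 4.4 replaces that step by one that preserves order. Our weights adapt the method of Aehlig and Schwichtenberg [2002], which Glover and Hoffmann also use.

*Polynomial Space.* Hofmann [2003] connected restricted duplication with polynomial space. Gaboardi, Marion and Ronchi Della Rocca [2012] characterized PSPACE by adding a conditional with a shared context to a soft type system. Construction 4.6 follows their use of alternation. In Lambek$^D$ such a conditional is already derivable, from an axiom introduced for lookahead.

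*Ordered Calculi.* Nguyễn and Pradic [2020] characterize the star-free languages using Church encodings in a non-commutative affine calculus, whose commutative version gives the regular languages. Das, Mazza, Nguyễn and Zeilberger [2024] study the complexity of normalizing planar $\lambda$-terms, where the term is part of the input. Theorem 3.5 concerns a fixed, typed program that works for inputs of every length.

### 6.2 Future Work

*Verified Parsers.* Corollary 5.3 gives only a necessary condition. We do not know whether every context-free language with a context-free complement is the language of a type with a dist-free finitary parser, or whether the conjunctive analogue holds. Complete recognizers exist for both sides, but a parser must also rule out, by typing, the case in which both fail.

*Cheaper Lookahead.* By Corollary 3.6, no evaluator runs all bounded programs with distributivity in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. It would be useful to find a restriction of the axiom that keeps evaluation polynomial and still recognizes every conjunctive language.

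## References

- K. Aehlig and H. Schwichtenberg. 2002. A syntactical analysis of non-size-increasing polynomial time computation. *ACM Trans. Comput. Logic* 3(3).
- A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. 1981. Alternation. *J. ACM* 28(1).
- A. Das, D. Mazza, L. T. D. Nguyễn, and N. Zeilberger. 2024. On the complexity of normalization for the planar λ-calculus. arXiv:2404.05276.
- M. Gaboardi, J.-Y. Marion, and S. Ronchi Della Rocca. 2012. An implicit characterization of PSPACE. *ACM Trans. Comput. Logic* 13(2).
- N. Glover and J. Hoffmann. 2026. LFPL: Revisited and mechanized. In *LICS*. arXiv:2605.12893.
- M. Hofmann. 2002. The strength of non-size increasing computation. In *POPL*.
- M. Hofmann. 2003. Linear types and non-size-increasing polynomial time computation. *Inf. Comput.* 183(1).
- R. J. M. Hughes. 1986. A novel representation of lists and its application to the function "reverse". *Inf. Process. Lett.* 22(3).
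- M. Kanazawa. 1992. The Lambek calculus enriched with additional connectives. *J. Logic Lang. Inf.* 1(2).
- S. L. Kuznetsov and A. Okhotin. 2024. Conjunctive categorial grammars and Lambek grammars with additives. arXiv:2405.16662.
- L. T. D. Nguyễn and C. Pradic. 2020. Implicit automata in typed λ-calculi I: Aperiodicity in a non-commutative logic. In *ICALP*.
- A. Okhotin. 2001. Conjunctive grammars. *J. Autom. Lang. Comb.* 6(4).
- M. Pentus. 1993. Lambek grammars are context free. In *LICS*.
- J. C. Reynolds. 1972. Definitional interpreters for higher-order programming languages. In *ACM Annual Conference*.
- S. Schaefer, N. Varner, P. H. Azevedo de Amorim, and M. S. New. 2025. Intrinsic verification of parsers and formal grammar theory in Dependent Lambek Calculus. *Proc. ACM Program. Lang.* 9 (PLDI), Article 178. Extended version: arXiv:2504.03995.
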